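# Category Tree Construction with a Relaxed Threshold: A Tight Time–Approximation Trade-off under ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online stores organize their catalogs in category trees, and want these trees to contain the item sets that customers look for. In the Optimal Category Tree problem, one is given weighted sets and seeks a tree maximizing the weight of the sets that have Jaccard similarity at least $\delta$ with some category. The problem is hard to approximate within polynomial factors. These bounds, however, treat $\delta$ as sharp, whereas in practice it is a tunable parameter. We study the relaxed problem, where the produced tree is evaluated at a fixed lower threshold $\delta'>0$ and compared with the optimum for $\delta$.

Let $N$ be the number of sets and items. We prove that, under the Exponential Time Hypothesis (ETH), the time needed for approximation ratio $r$ is $\exp(N^{\Theta(1/r)})$, for $r$ ranging from a large constant to a small multiple of $\log N/\log\log N$. In particular, under ETH, the best ratio attainable in quasi-polynomial time is $\Theta(\log N/\log\log N)$. The lower bound holds even if the input is unweighted, the optimum must match its sets exactly, $\delta'$ is an arbitrarily small constant, and the algorithm may place each item on any constant number of branches. With all these relaxations, every constant ratio remains NP-hard.

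## 1 INTRODUCTION

Category trees let users browse repositories that are too large to inspect item by item. A good tree has a category for each item set that users commonly seek. These sets overlap in many ways, while platforms allow each item to appear on only one or two branches. A tree must therefore give up on some sets and match others only approximately.

Avron, Gershtein, Guy, Milo and Novgorodov [3] formalized this task as the *Optimal Category Tree* problem (OCT). A set is covered if its similarity to some category reaches a threshold $\delta$, and the goal is to maximize the covered weight. For the Jaccard and $F_1$ similarities, the same authors proved an inapproximability bound of $\tilde\Omega(\sqrt n)$, where $n$ is the number of sets [9]. They concluded that even a reasonable relaxation would not allow practical worst-case guarantees, and turned to heuristics.

Their user study points to a relaxation worth examining. When an important set was left uncovered, taxonomists lowered its threshold and ran the algorithm again. The following example shows why this helps, and why its effect is not obvious.

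*Example 1.1.* The sets "running shoes" and "hiking shoes" have 1000 items each and share 10. No tree contains both, but at threshold 0.99 the conflict disappears, since the shared items can be dropped from one category. Now add 100 disjoint sets of 10 items, each containing exactly five running shoes. Making any one of them a category barely affects "running shoes". Making all of them categories reduces its best Jaccard similarity to at most 2/3. Thus, a lower threshold removes slight conflicts, but errors caused by sets of other sizes can accumulate.

We determine how much a lower threshold helps. Fix $0<\delta'<\delta\le1$, evaluate the algorithm at $\delta'$, and evaluate the optimum at $\delta$. The polynomial barrier then disappears: we obtain ratio $O(\log N/\log\log N)$ in quasi-polynomial time, and any sufficiently large constant ratio $r$ in time $\exp(N^{O(1/r)})$. Our main result is that, under ETH, this trade-off is optimal up to the constants in the $O(\cdot)$ notation. Moreover, further constant relaxations change only these constants. The same lower bound applies to an algorithm that is credited for similarity 0.01, may list each item on 100 branches, and competes with an ordinary tree that is credited only for exact matches.

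The algorithm handles sets of comparable size together, and loses only in the number of size ranges. To show that this loss is necessary, we take an $L$-fold product of a hard partition problem. If the partition exists, a tree can earn one unit of weight on each of $L$ levels. Otherwise, an entropy argument shows that every tree earns a constant in total, regardless of $L$.

These results concern worst-case complexity. The algorithm does not run in polynomial time, and is not proposed as a replacement for the heuristics of [3].

## 2 MODEL

We now recall the model of [3], define the relaxation, and state our bounds.

### 2.1 Formal Setting

**Input.** An instance consists of a universe $U$ of $m$ items, a family $Q$ of $n$ nonempty subsets of $U$, and nonnegative rational weights $W(q)$. We write $N=n+m$. Running times omit a factor polynomial in the encoding length of the weights.

**Solution space.** A *category tree* is a rooted tree whose nodes, called categories, are subsets of $U$. The categories containing any given item must form a path starting at the root. Up to adding the root $U$, this is the same as a *laminar* family, in which every two members are nested or disjoint. In a *$b$-branch tree*, the categories containing an item may form a union of up to $b$ such paths.

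**Objective.** Let $J(q,C)=|q\cap C|/|q\cup C|$. A tree $T$ *$\delta$-covers* $q$ if $J(q,C)\ge\delta$ for some $C\in T$. Let $\mathrm{cov}_\delta(T)$ be the weight of the sets it $\delta$-covers, and let $\mathrm{OPT}_\delta$ be the maximum over all category trees. A *$(\delta,\delta')$-relaxed $r$-approximation* is an algorithm that outputs a tree $T$ with
$$\mathrm{cov}_{\delta'}(T)\ge \mathrm{OPT}_\delta/r .$$
Hidden constants may depend on $\delta$, $\delta'$ and $b$.

### 2.2 Similarity Functions

**Jaccard and $F_1$ variants.** The objective above is the threshold Jaccard variant. Since $F_1=2J/(1+J)$, the threshold $F_1$ variant is the same problem with different thresholds. In the cutoff variants, the weight of a covered set is multiplied by its similarity, which changes the score by at most a constant factor. Our bounds therefore hold, up to constants, for all four variants.

**Exact and Perfect-Recall variants.** The optimum of the Exact variant is $\mathrm{OPT}_1$. In the Perfect-Recall variant, a covering category must contain $q$ and have precision at least the threshold. This is implied by an exact match, and implies a Jaccard cover at the same threshold. Hence our lower bound applies to this variant too. Our algorithm does not.

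### 2.3 Approximation and Hardness Bounds

**Theorem 2.1.** *Fix $0<\delta'<\delta\le1$ and let $\eta=\delta-\delta'$. Given an instance and an integer $h\ge1$, a deterministic algorithm finds a category tree $T$ with $\mathrm{cov}_{\delta'}(T)\ge\frac{\eta}{10h}\mathrm{OPT}_\delta$ in time $\exp(O(m^{4/h}\log^2N))$.*

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [14]: for some $\varepsilon>0$, 3SAT with $\ell$ clauses has no deterministic algorithm of running time $O(2^{\varepsilon\ell})$. A *ratio function* $r(N)$ is a nondecreasing function with positive integer values that is computable in time polynomial in $N$.

**Theorem 2.2.** *Fix $\delta'\in(0,1]$ and an integer $b\ge1$. Consider $(1,\delta')$-relaxed approximations that need only handle unweighted inputs and may output $b$-branch trees.*

*(a) Unless P = NP, no constant ratio is attainable in polynomial time.*

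*(b) Assume ETH. There is $c>0$ such that no ratio function satisfying $r(N)\le c\log N/\log\log N$ for large $N$ is attainable in time $\exp(O(N^{c/r(N)}))$.*

Since $\mathrm{OPT}_\delta\ge\mathrm{OPT}_1$, the two theorems match.

**Corollary 2.3.** *Assume ETH and fix $0<\delta'<\delta\le1$. There are $r_0,c>0$ such that, for ratio functions with $r_0\le r(N)\le c\log N/\log\log N$ for large $N$, the time complexity of $(\delta,\delta')$-relaxed $r$-approximation is $\exp(N^{\Theta(1/r)})$. In quasi-polynomial time, ratio $O(\log N/\log\log N)$ is attainable and ratio $o(\log N/\log\log N)$ is not.*

*Proof.* For the upper bounds, take $r_0=10/\eta$ and $h=\lfloor\eta r/10\rfloor$. In the stated range, $\log N\le N^{c/r}$, so the running time is $\exp(N^{O(1/r)})$. For $r=\Theta(\log N/\log\log N)$ this is quasi-polynomial. The lower bounds follow from Theorem 2.2(b). In particular, time $\exp(\log^aN)$, with $a\ge1$, cannot achieve ratio $\lfloor(c/a)\log N/\log\log N\rfloor$ for all large $N$. ∎

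## 3 PRICE-BASED ALGORITHM

In this section we prove Theorem 2.1. The algorithm repeatedly adds a subtree, taking the items it needs from the existing categories. Each item has a price that measures the damage caused by taking it. We first show how to find cheap subtrees, then treat sets of comparable size, and finally treat general inputs.

### 3.1 Candidate Subtrees

Let $p$ assign nonnegative rational prices to the items, and write $p(B)=\sum_{u\in B}p(u)$. There are too many subtrees to try them all. However, a short list approximately represents all the ways in which a few disjoint sets can intersect the input.

**Lemma 3.1.** *Suppose all input sets have size at most $M$, and let $0<a\le M$ and $k\ge1$. In time $(kN)^{O(k+(M/a)^2\log(kN))}$, one can list $k$-tuples of pairwise disjoint item sets with the following property. For all pairwise disjoint $B_1,\dots,B_k$ of total size at most $M$, some listed tuple $(D_1,\dots,D_k)$ satisfies, for all $j\in[k]$ and $q\in Q$,*
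$$p\Big(\bigcup_i D_i\Big)\le4\,p\Big(\bigcup_i B_i\Big),\qquad |D_j|\le|B_j|+a,\qquad |q\cap D_j|\ge|q\cap B_j|-a .$$

*Proof.* If $a^2/M<16\ln(4k(n+1))$, then $M<16(M/a)^2\ln(4k(n+1))$. In this case we list all tuples of total size at most $M$, of which there are at most $(km+1)^M$. Assume from now on the opposite inequality.

*A fractional tuple.* Let $B=\bigcup_jB_j$. Guess the sizes $|B_j|$ and a budget $P$ with $p(B)\le P\le2p(B)$. It suffices to try $P=0$ and $P=2^ip(u)$ for $u\in U$ and $0\le i\le\lceil\log_2m\rceil$. Consider the polytope
$$y\ge0,\qquad \sum_jy_{uj}\le1\ \ (u\in U),\qquad \sum_uy_{uj}\le|B_j|\ \ (j\in[k]),\qquad \sum_{u,j}p(u)y_{uj}\le P .$$
Let $y$ be its point of minimum Euclidean norm, which is computable in polynomial time [15]. While some $q,j$ satisfy $\sum_{u\in q}y_{uj}<|q\cap B_j|-a/2$, add the constraint $\sum_{u\in q}y_{uj}\ge|q\cap B_j|$ and recompute $y$.

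The incidence vector of $(B_1,\dots,B_k)$ always remains feasible, so $\|y\|^2\le M$ throughout. Suppose a step replaces $y$ by $y'$. As $y'$ lies in the previous polytope, $\langle y,y'-y\rangle\ge0$. By Cauchy–Schwarz on the coordinates of the new constraint,
$$\|y'\|^2-\|y\|^2\ge\|y'-y\|^2\ge a^2/(4M).$$
Hence there are at most $4(M/a)^2$ steps. Each is specified by $q$, $j$ and an integer in $[0,m]$, so we can enumerate all sequences of steps without knowing the sets $B_j$.

*Rounding.* Independently put each item $u$ into at most one set, choosing $D_j$ with probability $y_{uj}$. Consider the $k(n+1)$ deviations
$$|D_j|-\mathbb E|D_j|\qquad\text{and}\qquad \mathbb E|q\cap D_j|-|q\cap D_j| .$$
Up to sign, each deviation $Z$ is a centered sum of independent indicators whose means total at most $M$. Thus, for $\lambda=a/(4M)$,
$$\mathbb E\,e^{\lambda(Z-a/2)}\le e^{\lambda^2M-\lambda a/2}=e^{-a^2/(16M)}\le\frac1{4k(n+1)} .$$
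It follows that
$$\Psi=\frac{p(\bigcup_jD_j)}{2P}+\sum_Ze^{\lambda(Z-a/2)}$$
has expectation at most $3/4$. If $P=0$, only items of price zero are used, and we omit the first term.

Conditional expectations of $\Psi$ can be evaluated to any required precision by independence. Fixing the items one at a time, as in [17], yields an outcome with $\Psi<1$. Its price is at most $2P$ and all its deviations are below $a/2$, as required. ∎

**Lemma 3.2.** *Suppose $s\le|q|\le Rs$ for all $q\in Q$, where $s\ge1$ and $1\le R\le m$. In time $\exp(O(R^4\log^2N))$, one can list laminar families, called candidates, with the following property. For every set $B$ of size at most $Rs/\delta$ and every laminar family $\mathcal C$ of subsets of $B$, some candidate $\mathcal D$ has $p(\bigcup\mathcal D)\le4p(B)$ and $(\delta-\eta/2)$-covers every input set that $\mathcal C$ $\delta$-covers.*

*Proof.* Set
$$M=Rs/\delta,\qquad g=\lceil\eta s/24\rceil,\qquad k=\lceil M/g\rceil,\qquad a=\eta s/(12k).$$
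Then $k=O(R)$ and $M/a=O(R^2)$. For every tuple from Lemma 3.1 and every laminar family $\mathcal I$ on $[k]$, list the family $\{\bigcup_{j\in I}D_j:I\in\mathcal I\}$. There are $2^{O(k^2)}$ choices of $\mathcal I$, so the time bound holds.

Given $\mathcal C$, order $B$ so that each category is an interval. Cut $B$ into consecutive chunks $B_1,\dots,B_k$ of size $g$, where the final chunks may be smaller or empty. Move each interval endpoint forward to the nearest chunk boundary. This map is monotone, so it preserves laminarity. It changes each category by at most $2(g-1)$ items.

Now replace each $B_j$ by the set $D_j$ of Lemma 3.1. This gives a candidate of price at most $4p(B)$. Each $C\in\mathcal C$ becomes a set $D$ with
$$|D|\le|C|+e,\qquad|q\cap D|\ge|q\cap C|-e,\qquad\text{where }e=2(g-1)+ka\le\eta s/6 .$$
If $J(q,C)\ge\delta$, then
$$J(q,D)\ge\frac{\delta|q\cup C|-e}{|q\cup C|+2e}\ge\delta-\frac{3e}s\ge\delta-\frac\eta2 .\qquad∎$$

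### 3.2 Sets of Comparable Size

Suppose that $s\le|q|\le Rs$ for all input sets, and that the maximum weight $W_{\max}$ is positive. Algorithm 1 maintains a laminar family $T$ and a family $A$ of *active* input sets. Each active set has a category $C(q)$ and a counter $\mathrm{loss}(q)$ of the items removed from $q\cap C(q)$ since its activation. The prices are
$$p(u)=\sum_{q\in A:\ u\in q\cap C(q)}\frac{2W(q)}{\eta|q|} .$$

**Algorithm 1: Subtree insertion**

1. Let $q$ be a heaviest set. Set $T=A=\{q\}$, $C(q)=q$ and $\mathrm{loss}(q)=0$.
2. Compute the prices and the candidates of Lemma 3.2. For each candidate $\mathcal D$, let $G(\mathcal D)$ consist of the inactive sets that it $(\delta-\eta/2)$-covers.
3. Choose $\mathcal D$ with $W(G(\mathcal D))\ge p(\bigcup\mathcal D)+W_{\max}/n$. If there is none, return $T$.
4. Remove the items of $\bigcup\mathcal D$ from all categories of $T$ and update the counters. Deactivate every $q$ with $\mathrm{loss}(q)\ge\eta|q|/2$.
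5. Add $\mathcal D$ to $T$. Activate each set of $G(\mathcal D)$ with a covering category from $\mathcal D$ and counter zero. Go to line 2.

**Lemma 3.3.** *Algorithm 1 performs at most $n^2$ insertions and returns a laminar family with $\mathrm{cov}_{\delta'}(T)\ge\eta\,\mathrm{OPT}_\delta/10$.*

*Proof.* Deleting the same items from all categories preserves laminarity, and afterwards the categories of $\mathcal D$ are disjoint from the old ones. Deleting items from $C(q)$ never enlarges $q\cup C(q)$. Hence every active set satisfies
$$J(q,C(q))\ge\delta-\eta/2-\mathrm{loss}(q)/|q|\ge\delta'.$$

Consider the potential
$$\Phi=\sum_{q\in A}W(q)\Big(1-\frac{2\,\mathrm{loss}(q)}{\eta|q|}\Big)\le W(A)\le nW_{\max}.$$
Updating the counters decreases $\Phi$ by exactly $p(\bigcup\mathcal D)$. Deactivation removes nonpositive terms, and activation adds $W(G(\mathcal D))$. Each insertion thus raises $\Phi$ by at least $W_{\max}/n$. This bounds the number of insertions, and shows that $W(A)\ge W_{\max}$ at termination.

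Take an optimal tree for $\delta$ and keep only one covering category for each covered set. The remaining categories have size at most $Rs/\delta$. The maximal ones are pairwise disjoint, and there are at most $n$ of them. Let $B$ be one of these. By Lemma 3.2 and the stopping rule, the inactive sets covered by categories inside $B$ weigh less than $4p(B)+W_{\max}/n$. Summing over $B$ and using $p(U)\le2W(A)/\eta$, we get
$$\mathrm{OPT}_\delta\le W(A)+8W(A)/\eta+W_{\max}\le10W(A)/\eta .\qquad∎$$

### 3.3 General Algorithm

*Proof of Theorem 2.1.* Let $R=\lceil m^{1/h}\rceil$. Partition $Q$ into $h$ classes, such that the sizes in class $i$ lie in $[R^{i-1},R^i]$. Run Algorithm 1 on each class of positive weight and return the best tree. Some class accounts for a $1/h$ fraction of the optimum, so Lemma 3.3 gives the ratio. Lemma 3.2 gives the running time. ∎

## 4 HARDNESS REDUCTION

In this section we prove Theorem 2.2. We first construct a single hard level, then stack $L$ such levels, and finally remove the weights and allow several branches.

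The *density* of a subset is its size divided by that of the ground set. We denote by $u_S$ the uniform distribution on $S$. For distributions $\nu,\nu'$, the squared Hellinger distance is
$$H(\nu,\nu')=\sum_v\big(\sqrt{\nu(v)}-\sqrt{\nu'(v)}\big)^2 .$$
We use three standard facts: $\sqrt H$ is a metric, $H$ does not increase when taking marginals, and $H(\nu,\nu')\le\mathrm{KL}(\nu\|\nu')$, where KL is relative entropy with natural logarithms.

### 4.1 Single Level

We rely on two known results.

**Label Cover [2, 8, 18].** For every $\varepsilon>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to biregular bipartite graphs $(X,Y,E)$ with maps $\psi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e=(x,y)$ if $\psi_e$ maps the label of $x$ to that of $y$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction of them.

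**Expander walks [11].** Given a set $X$ and $L\ge2$, one can construct in time $(|X|L)^{O(1)}$ a multiset $\Omega\subseteq X^k$, with $k=O(\log L)$, having two properties. Each coordinate of a random $\omega\in\Omega$ is uniform in $X$. For every $X'\subseteq X$ of density at most $1/4$, at most a $1/L$ fraction of the tuples have more than half their coordinates in $X'$. One takes all $k$-vertex walks in a constant-degree expander on $X$.

For a distribution $\pi$ over nonempty subsets of a ground set, let $\nu_\pi=\sum_S\pi(S)u_S$. A partition into sets of density $\beta$ gives a uniform mixture $\nu_\pi$ in which each set has probability $\beta$. In the next lemma, an unsatisfiable formula means that a nearly uniform mixture can put only little mass on sets whose probability is even a small multiple of $\beta$.

**Lemma 4.1.** *For all $\rho,\tau\in(0,1)$ there is a constant $\Gamma$ such that the following holds. Given a 3CNF formula $\varphi$ with $\ell$ clauses and $L\ge2$, one can construct in time $(\ell L)^{O(1)}$ a set $V$ and a family $F$ of subsets of $V$. All members have the same density $\beta\le\rho$, where $1/\beta$ is an integer, and:*

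*(i) The intersection of two distinct members has density at most $\rho\beta$.*

*(ii) If $\varphi$ is satisfiable, some members partition $V$.*

*(iii) If $\varphi$ is unsatisfiable, every distribution $\pi$ on $F\cup\{V\}$ satisfies*
$$\sum_{S\in F:\ \pi(S)\ge\tau\beta}\pi(S)\ \le\ \Gamma\,H(\nu_\pi,u_V)+\frac4L .$$

*Proof.* Fix a prime $h\ge1/\rho$ and let $\theta=\tau/h$. We first build an indexed family that satisfies (ii), and satisfies (iii) with $\theta$ in place of $\tau$. We then enforce (i).

**Construction.** Take the Label Cover instance for $\varepsilon=\theta/128$, and the tuples $\Omega$ over $X$. An *occurrence* is a triple $o=(\omega,j,e)$, where $\omega\in\Omega$, $j\in[k]$, and $e$ is an edge at $\omega_j$. Its tuple is $\omega(o)=\omega$, and its *end* is the endpoint of $e$ in $Y$. For $\alpha\in\Sigma^k$, write $\alpha(o)=\psi_e(\alpha_j)$. All tuples have equally many occurrences, and so do all ends.

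A *cell* is an ordered pair $(o_+,o_-)$ of occurrences with the same end. The ground set $V_0$ consists of the triples $(o_+,o_-,z)$, where $(o_+,o_-)$ is a cell and $z\in\{\pm1\}^\Sigma$. For a sign $\sigma$, a tuple $\omega$ and $\alpha\in\Sigma^k$, define
$$S_{\sigma,\omega,\alpha}=\{(o_+,o_-,z):\ \omega(o_\sigma)=\omega,\ z_{\alpha(o_\sigma)}=\sigma\}.$$
Each of these sets has density $\beta_0=1/(2|\Omega|)$. The construction has polynomial size, since $|\Sigma|^k=L^{O(1)}$.

Suppose a labeling satisfies all edges. For each $\sigma$ and $\omega$, choose the set whose $\alpha$ lists the labels of $\omega$. Consider a point $(o_+,o_-,z)$ whose end has label $a$. It lies in exactly one chosen set, namely the one with $\sigma=z_a$ and $\omega=\omega(o_\sigma)$. This proves (ii).

**Unbalanced cells.** Now let $\varphi$ be unsatisfiable, and let $\pi_0$ be a distribution on the indexed sets and $V_0$. Define
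$$w(\sigma,\omega,\alpha)=\frac{\pi_0(S_{\sigma,\omega,\alpha})}{\beta_0},\qquad w(\sigma,\omega)=\sum_\alpha w(\sigma,\omega,\alpha),\qquad w_\sigma(o,a)=\sum_{\alpha:\,\alpha(o)=a}w(\sigma,\omega(o),\alpha).$$
Call a set *heavy* if $w(\sigma,\omega,\alpha)\ge\theta$. Let $f=\nu_{\pi_0}/u_{V_0}$. On a fixed cell,
$$f=\pi_0(V_0)+\sum_{\sigma,a}w_\sigma(o_\sigma,a)\frac{1+\sigma z_a}2 .$$
Writing $\bar f=\mathbb E_zf$, we obtain
$$\bar f\ge\tfrac12\sum_\sigma w(\sigma,\omega(o_\sigma)),\qquad \mathbb E_z[(f-1)z_a]=\tfrac12\big(w_+(o_+,a)-w_-(o_-,a)\big).\tag{1}$$

Call the cell *unbalanced* if $\bar f\ge2$, or if $|w_+(o_+,a)-w_-(o_-,a)|\ge\theta/2$ for some $a$. We claim that on an unbalanced cell,
$$\Delta:=\mathbb E_z(\sqrt f-1)^2\ge\theta^2\bar f/192 .\tag{2}$$
If $\bar f\ge2$, then $\Delta\ge(\sqrt{\bar f}-1)^2\ge\bar f/12$. Otherwise, (1) and Cauchy–Schwarz give
$$\theta/4\le\mathbb E_z|f-1|\le\sqrt{\Delta\cdot\mathbb E_z(\sqrt f+1)^2}\le\sqrt{6\Delta},$$
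so $\Delta\ge\theta^2/96$. In both cases (2) follows.

**Exposed groups.** The sets with given $(\sigma,\omega)$ form a *group*, of mass $\beta_0w(\sigma,\omega)$. The cells of this group are those with $\omega(o_\sigma)=\omega$, and they form a $2\beta_0$ fraction of all cells. Call the group *exposed* if at least $1/8$ of its cells are unbalanced. Since $H(\nu_{\pi_0},u_{V_0})$ is the average of $\Delta$ over the cells, (1) and (2) imply
$$H(\nu_{\pi_0},u_{V_0})\ge\frac{\theta^2}{384}\sum_{(\sigma,\omega)\text{ exposed}}w(\sigma,\omega)\cdot\frac{2\beta_0}8 .$$
Thus the exposed groups have total mass at most $\Gamma H(\nu_{\pi_0},u_{V_0})$, where $\Gamma=1536/\theta^2$.

**The remaining groups.** An unexposed group has $w(\sigma,\omega)<4$, since otherwise all its cells have $\bar f\ge2$. We show that, for each sign, at most $|\Omega|/L$ unexposed groups contain a heavy set. Over both signs, these groups then have mass at most $2(|\Omega|/L)\cdot4\beta_0=4/L$, which gives (iii).

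Fix $\sigma$. Say that an occurrence $o$ *supports* a label $a$ if $w(-\sigma,\omega(o))<4$ and $w_{-\sigma}(o,a)>\theta/2$. An occurrence supports at most $8/\theta$ labels. For $y\in Y$, let $\Lambda(y)$ consist of the labels supported by at least half of the occurrences with end $y$. Then $|\Lambda(y)|\le16/\theta$.

Let $X'$ consist of the vertices $x$ having a label $a$ such that $\psi_e(a)\in\Lambda(y)$ for at least half of the edges $e=(x,y)$. Give each vertex of $X'$ such a label, and give each $y$ a random label from $\Lambda(y)$, if this list is nonempty. In expectation, this satisfies at least a $\theta/32$ fraction of the edges at $X'$. As $\varepsilon=\theta/128$, the density of $X'$ is at most $1/4$. Hence all but $|\Omega|/L$ tuples have at least half their coordinates outside $X'$.

Let $\omega$ be such a tuple, and suppose $S_{\sigma,\omega,\alpha}$ is heavy. Choose a random cell of its group, and write $o_\sigma=(\omega,j,e)$. Each of the following events has probability at least $1/2$, given the preceding ones:

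- $\omega_j\notin X'$;
- the label $a=\alpha(o_\sigma)$ is not in the list of the end of $o_\sigma$;
- $o_{-\sigma}$ does not support $a$.

When all three hold, either $\bar f\ge2$, or $w_{-\sigma}(o_{-\sigma},a)\le\theta/2$ while $w_\sigma(o_\sigma,a)\ge\theta$. The cell is then unbalanced. So the group is exposed, as claimed.

**Making intersections small.** Identify the indices $\iota=(\sigma,\omega,\alpha)$ with distinct vectors over $\mathbb F_h$ of the least possible dimension. Let $\mathcal G$ be the set of affine functions from this space to $\mathbb F_h$. It has polynomial size, and for a random $g\in\mathcal G$ the values $g(\iota)$ are uniform and pairwise independent. Let $V=V_0\times\mathcal G$, and let $F$ consist of the sets
$$S_\iota\times\{g:g(\iota)=c\},\qquad c\in\mathbb F_h .$$
They have density $\beta=\beta_0/h$, and their pairwise intersections have density at most $\beta/h$. This gives (i). Taking all $h$ pieces of each set of a partition preserves (ii).

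For (iii), let $\pi_0$ give each $S_\iota$ the total $\pi$-mass of its pieces, and let $\pi_0(V_0)=\pi(V)$. A piece of mass at least $\tau\beta=\theta\beta_0$ comes from a heavy set. Moreover, $\nu_{\pi_0}$ is the marginal of $\nu_\pi$ on $V_0$, so $H(\nu_{\pi_0},u_{V_0})\le H(\nu_\pi,u_V)$. ∎

### 4.2 Multiple Levels

Fix a threshold $\gamma\in(0,1]$, and apply Lemma 4.1 with
$$\rho=\gamma^2/32,\qquad\tau=\gamma^2/64 .$$
The universe is $V^L\times[t]$, where $t\ge1$ is arbitrary. The last coordinate is needed only in Section 4.3. Let $\mu$ be the uniform probability measure on the universe. The input sets are the *boxes*
$$q=S_1\times\dots\times S_j\times V^{L-j}\times[t],\qquad 1\le j\le L,\quad S_1,\dots,S_j\in F .$$
This box has *level* $j$ and weight $\mu(q)=\beta^j$. We denote its $i$-th factor by $S_i(q)$, so that $S_i(q)=V$ for $j<i\le L$. Its *prefixes* are the boxes defined by $S_1,\dots,S_i$ for $1\le i\le j$.

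We will use the following property:
$$\text{if $q'$ is not a prefix of $q$, then }\ \mu(q\cap q')\le\rho\,\mu(q).\tag{3}$$
Indeed, either the two boxes have distinct members of $F$ in some coordinate, and Lemma 4.1(i) applies, or $q$ is a proper prefix of $q'$, and $\beta\le\rho$ applies.

If $\varphi$ is satisfiable, the boxes built from the members of a partition of $V$ form a laminar family. It has weight 1 on each level, and weight $L$ in total.

**Lemma 4.2.** *If $\varphi$ is unsatisfiable, every category tree $\gamma$-covers boxes of total weight at most $B$, where $B$ depends only on $\gamma$.*

*Proof.* Fix a tree. For each covered box $q$, choose a covering category $C(q)$, and define its *core* $K_q=q\cap C(q)$. Then
$$\mu(K_q)\ge\gamma\max\{\mu(q),\mu(C(q))\}.\tag{4}$$

**Choosing a range of depths.** Write $q'\prec q$ if $C(q)\subsetneq C(q')$, or if $C(q)=C(q')$ and $q'$ comes first in a fixed order. By laminarity, boxes with intersecting categories are comparable, and the predecessors of any box form a chain. The *depth* of a covered box is one plus its number of predecessors.

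Categories of boxes of equal depth are disjoint. Let $a_i$ be the measure of their union at depth $i$. These unions shrink as $i$ grows. Choose $d$ maximizing $d^2a_d$. By (4), the covered weight is at most
$$\frac1\gamma\sum_ia_i\le\frac{d^2a_d}\gamma\sum_i\frac1{i^2}\le\frac{2d^2a_d}\gamma .$$
We may therefore assume $a_d\ge1/d^2$, and it suffices to bound $d$ in terms of $\gamma$.

Let $P$ consist of the covered boxes of depth between $\lceil d/2\rceil$ and $d$. Let $\kappa(x)$ count the boxes of $P$ whose core contains $x$. Then $\kappa\le d$, and its support has measure at most $a_{\lceil d/2\rceil}\le4a_d$. Also,
$$M:=\int\kappa\,d\mu=\sum_{q\in P}\mu(K_q)\ge\frac{\gamma d\,a_d}2,\qquad\sum_{q\in P}\mu(q)\le\frac M\gamma .\tag{5}$$

Choose a pair $(q,x)$ uniformly among those with $q\in P$ and $x\in K_q$. Thus $q$ has probability $\mu(K_q)/M$, and given $q$, the point $x$ is uniform in $K_q$. The law of $x$ is $\kappa/M$ times $\mu$, where
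$$\kappa/M\le d/M\le2d^2/\gamma .\tag{6}$$

**Many prefixes are covered.** Boxes with intersecting cores are comparable. Hence, by Cauchy–Schwarz and (5),
$$\sum_{q,q'\in P:\ q'\preceq q}\mu(K_q\cap K_{q'})\ \ge\ \frac12\int\kappa^2d\mu\ \ge\ \frac{M^2}{8a_d}\ \ge\ \frac{\gamma dM}{16}.$$
Each $q\in P$ has at most $d$ boxes $q'\preceq q$. By (3) and (5), the pairs in which $q'$ is not a prefix of $q$ contribute at most $d\rho M/\gamma=\gamma dM/32$. Each other pair contributes at most $\mu(K_q)$. Dividing by $M$ gives
$$\mathbb E\big[\text{number of prefixes of $q$ that belong to $P$}\big]\ge\gamma d/32 .\tag{7}$$

**Many coordinates are heavy.** For $i\in[L]$ and a value $v$ of $x_{<i}=(x_1,\dots,x_{i-1})$, let $\pi_{i,v}$ be the law of $S_i(q)$ given $x_{<i}=v$. Call coordinate $i$ *heavy* for $(q,x)$ if $S_i(q)\in F$ and $\pi_{i,x_{<i}}(S_i(q))\ge\tau\beta$.

Fix $q'\in P$ of level $i$. If $q'$ is a prefix of $q$, then $x_{<i}\in S_1(q')\times\dots\times S_{i-1}(q')$. By (6), this last event has probability at most $(d/M)\beta^{i-1}$. Given any value of $x_{<i}$, the probability that $S_i(q)=S_i(q')$ and $i$ is not heavy is at most $\tau\beta$. Consequently,
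$$\Pr[\text{$q'$ is a prefix of $q$, and $i$ is not heavy}]\le\tau d\,\mu(q')/M .$$
By (5), these probabilities sum over $q'\in P$ to at most $\tau d/\gamma=\gamma d/64$. Distinct prefixes of $q$ have distinct levels, so (7) yields
$$\mathbb E[\text{number of heavy coordinates}]\ge\gamma d/64 .\tag{8}$$

**Heavy coordinates cost entropy.** Apply Lemma 4.1(iii) to each $\pi_{i,v}$ and sum over the $L$ coordinates:
$$\mathbb E[\text{number of heavy coordinates}]\le4+\Gamma\sum_{i=1}^L\mathbb E_v\,H(\nu_{\pi_{i,v}},u_V).\tag{9}$$
Let $\lambda_{i,v}$ be the law of $x_i$ given $x_{<i}=v$, and let $\lambda_{i,v,q}$ be its law when $q$ is also given. Then
$$\lambda_{i,v}=\mathbb E_{q\mid v}\,\lambda_{i,v,q},\qquad\nu_{\pi_{i,v}}=\mathbb E_{q\mid v}\,u_{S_i(q)} .$$
The triangle inequality for $\sqrt H$, the bound $H\le\mathrm{KL}$, and the joint convexity of KL give
$$H(\nu_{\pi_{i,v}},u_V)\le2\,\mathbb E_{q\mid v}\,\mathrm{KL}(\lambda_{i,v,q}\,\|\,u_{S_i(q)})+2\,\mathrm{KL}(\lambda_{i,v}\,\|\,u_V).$$

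Average over $v$ and sum over $i$. Both $u_q$ and $\mu$ are product measures, so the chain rule applies to both terms. By (4), the first divergences sum to at most $\mathbb E_q\,\mathrm{KL}(u_{K_q}\|u_q)\le\ln(1/\gamma)$. By (6), the second ones sum to at most $\mathrm{KL}(\text{law of }x\,\|\,\mu)\le\ln(2d^2/\gamma)$. Together with (8) and (9), this shows that
$$\gamma d/64\le4+2\Gamma\ln(2d^2/\gamma^2).$$
Since $\Gamma$ depends only on $\gamma$, this bounds $d$ in terms of $\gamma$. ∎

### 4.3 General Reduction

**Theorem 4.3.** *Fix $\delta'\in(0,1]$ and $b\ge1$. There are positive integers $B,c_1$ such that the following holds. Given a 3CNF formula $\varphi$ with $\ell$ clauses and $L\ge2$, one can construct an unweighted instance and an integer $Z\ge1$, in time and size at most $(\ell L)^{c_1L}$, such that:*

- *if $\varphi$ is satisfiable, then $\mathrm{OPT}_1\ge LZ$;*
- *otherwise, every $b$-branch tree $\delta'$-covers at most $BZ$ sets.*

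*Proof.* Use the boxes for $\gamma=\delta'/(2b)$, and let $Z=\beta^{-L}$. For each box $q$, create $Z\mu(q)$ new items, called its *tags*. Their total number $G$ does not depend on $t$. Set $t=\lceil2G/\delta'\rceil$.

Replace each box $q$ by $Z\mu(q)$ unweighted sets. The $j$-th of them, $q^{(j)}$, consists of $q$, the first $j$ tags of $q$, and all tags of the boxes that have $q$ as a proper prefix. The instance has size $(\ell L)^{O(L)}$.

Suppose $\varphi$ is satisfiable, and consider the laminar family of boxes of weight $L$. The copies of one box form a chain, and each of them contains all copies of the boxes that properly extend it. Copies of disjoint boxes are disjoint, since such boxes have no common extension. We thus obtain a laminar family of $LZ$ input sets.

Suppose $\varphi$ is unsatisfiable, and take a $b$-branch tree. If $J(q^{(j)},C)\ge\delta'$, then, since $|q|\ge t$,
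$$|q\cap C|\ge\delta'|q^{(j)}\cup C|-G\ge\tfrac{\delta'}2\,|q^{(j)}\cup C| .$$
Hence, after all tags are deleted, the tree $(\delta'/2)$-covers $q$.

Next, replace each remaining item by $b$ copies and place one copy on each of its paths, repeating a path if necessary. The result is an ordinary category tree on $V^L\times[tb]$. Intersections do not shrink, and unions grow by a factor of at most $b$. This tree therefore $\gamma$-covers the box corresponding to $q$. By Lemma 4.2, such boxes have total weight at most $B$, so they have at most $BZ$ copies. ∎

*Proof of Theorem 2.2.* Take $L=2Br$. An $r$-approximation then covers at least $2BZ$ sets if $\varphi$ is satisfiable, and at most $BZ$ otherwise. For a constant integer $r$, the reduction is polynomial. This proves (a).

For (b), let $C=4c_1B$ and $c=1/(4C)$. Given a formula with $\ell$ clauses, where $\ell$ is large, let $N$ be the least power of two with $N\ge\ell^{Cr(N)}$. By the assumed bound on $r$, the number $2^{\lceil\sqrt\ell\rceil}$ satisfies this inequality. Hence $N\le2^{\lceil\sqrt\ell\rceil}$ and $L=2Br(N)\le\ell$.

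The instance of Theorem 4.3 thus has size at most $\ell^{2c_1L}=\ell^{Cr(N)}\le N$. Pad it to size exactly $N$ with items that belong to no input set. Such items cannot increase any similarity.

By the minimality of $N$ and the monotonicity of $r$, we have $N<2\ell^{Cr(N)}$, and so $N^{c/r(N)}\le2\ell^{1/4}$. An algorithm as in (b) would therefore decide $\varphi$ in total time $2^{O(\sqrt\ell)}$, contradicting ETH. ∎

## 5 RELATED WORK

Closest to ours are the works that introduced OCT [3, 9] and their journal version [10]. They establish polynomial inapproximability, provide heuristics, and give a guarantee for the Exact variant in terms of the number of conflicts. The hardness bounds stated in [3] compare the algorithm and the optimum at the same threshold. Theorem 4.3 instead separates exact matches from matches of any fixed positive similarity.

Davies, Guruswami and Ren [6] study a bicriteria version of Set Packing in which the chosen sets may be replaced by subsets. That relaxation is similar in spirit, but has a single level. For the different objective of minimizing the total error of a tree metric, Cohen-Addad et al. [5] obtain a constant factor regardless of the number of levels. Theorem 2.2(a) shows that, unless P = NP, no polynomial-time algorithm does the same for covered weight.

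Our proofs use several known ideas. Reassigning items according to prices follows the combinatorial auction algorithms of Dobzinski, Nisan and Schapira [7]. The minimum-norm argument in Lemma 3.1 is a core-set argument in the style of Bădoiu and Clarkson [4]. The half-cubes in Lemma 4.1 are the partition gadget of Lund and Yannakakis [16], developed further by Feige [8]. Amplifying hardness by expander walks appears in [1], and spreading an entropy budget over the coordinates of a product is familiar from parallel repetition [18].

Halperin and Krauthgamer [13] composed Label Cover along a tree to obtain polylogarithmic hardness for Group Steiner Tree. Grandoni, Laekhanukit and Li [12] obtained a tight quasi-polynomial ratio for Directed Steiner Tree, with a lower bound that assumes the Projection Games Conjecture. Our reduction needs only Label Cover with constant soundness, since the expander walks provide the error term $4/L$ of Lemma 4.1 at polynomial cost.

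## 6 CONCLUSION

We have determined, under ETH and up to constants in the exponent, the trade-off between running time and approximation ratio for the Jaccard and $F_1$ variants of OCT with a relaxed threshold. Any fixed decrease of the threshold brings the ratio down to $O(\log N/\log\log N)$ in quasi-polynomial time. A larger fixed decrease, or a constant number of additional branches, does not improve its order. The remaining difficulty comes from the range of set sizes: when this range is polylogarithmic, Lemmas 3.2 and 3.3 give a constant ratio in quasi-polynomial time.

It remains open whether ratio $O(\log N/\log\log N)$ is attainable in polynomial time, and what the optimal dependence on $\delta-\delta'$ is.
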